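# Eliminating All Short Loops with Single-Exponentially Many Labels: Window Relaxations for the Capacitated Arc-Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bode and Irnich (2012) price routes for the capacitated arc-routing problem (CARP) under $(k,2)$-loop elimination, with a label bound that grows factorially in $k$. We ask whether a lower bound of that strength requires such growth, and we show that it does not. We introduce *window relaxations*. They keep all elementary routes, exclude every route that $(k,2)$-loop elimination excludes, and support the same branching rules. They need only $\mathcal O(6.74^k)$ labels per node and load. Under the usual dominance principle, every relaxation of this strength needs $4^{k-o(k)}$ labels in the worst case.

Assuming the Exponential Time Hypothesis (ETH), the $k$-loop-free root bound without cuts cannot be computed in time $2^{o(k\log k)}$, up to a pseudo-polynomial factor. The window bound is never worse and takes time $2^{\mathcal O(k)}$. If all $\lceil(1+\varepsilon)k\rceil$-loop-free routes must be kept, for fixed $0<\varepsilon\le 1/4$, the best possible time is $(1/\varepsilon)^{\Theta(k)}$, again under ETH.

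*Key words:* CARP, column generation, pricing problem, loop elimination, representative sets

## 1. Introduction

The CARP asks for cheapest capacity-feasible tours that together service all required edges of a street network. In branch-and-price, elementary pricing is usually replaced by a relaxation. Irnich and Villeneuve (2006) developed labeling with $k$-cycle elimination for this purpose. Bode and Irnich (2012, 2014) extended it to the two task sets that arise in the CARP. The first set models elementarity, and the second models non-follower branching. Their $(k,2)$-loop elimination keeps at most $(k-1)!\,(k+1)!$ labels per state.

The closest later work is that of Fluschnik *et al.* (2024) on locally rainbow walks. For one task set, they keep at most $(\mathrm e(k-1))^{k-1}$ sequences per state. They also rule out time $2^{o(k\log k)}$ under ETH, on digraphs in which a task may occur at many vertices. This suggests that factorial effort is the price of removing all short loops. The $ng$-route relaxation (Baldacci *et al.*, 2011) is single-exponential in the neighborhood size, but in general it does not remove all short loops.

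Bode and Irnich point out an asymmetry between their two task sets. The branching tasks must be *exactly* 2-loop-free, whereas any relaxation of elementarity is admissible for the others. A pricing algorithm may therefore remove more loops than it was asked to. This raises the question studied here: *how cheap can a relaxation be if it only has to be at least as strong as $(k,2)$-loop elimination?*

We give a relaxation with single-exponentially many labels and a single-exponential lower bound for all such relaxations. We also prove, under ETH, that the $k$-loop-free bound itself remains superexponentially hard on undirected CARP instances with one task per required edge. For large $k$, a bound that is never worse is thus cheaper to compute.

Our dominance rule uses the determinant method for set pairs (Lovász, 1977; Frankl, 1982), its product form (Alon, 1985), and its use for representative sets (Fomin *et al.*, 2016). Routes are also cut into pieces of fixed length in the $p$-step formulation of Dollevoet *et al.* (2020), where the pieces are master variables.

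Section 2 fixes the notation, and Section 3 presents the window relaxations. Section 4 contains the lower bounds, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. The Pricing Problem and Its Relaxations

### 2.1. Notation

Let $G=(V,E)$ be a connected undirected graph with depot $d$. The required edges $e\in E_R$ have positive integer demands. The vehicle capacity is $C$, and $K$ is the minimum number of vehicles. Service and deadheading costs are non-negative. A *path* may repeat nodes and edges. A *route* is a closed path from $d$ with load at most $C$.

If route $P$ has cost $c_P$ and services $e$ exactly $\bar x_{eP}$ times, the master program without cuts is

$$\min\Big\{\sum_P c_P\lambda_P:\ \sum_P\bar x_{eP}\lambda_P=1\ \ (e\in E_R),\quad \sum_P\lambda_P=K,\quad \lambda\ge 0\Big\}.\tag{1}$$

The pricing problem asks for a route of minimum reduced cost. We use the pricing network of Bode and Irnich (2012), which also accommodates cuts and branching:

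- Deadheading has non-negative reduced cost. Service has arbitrary reduced cost.
- Each service edge carries a non-empty sequence of distinct tasks from $\mathcal T^E$, and at most one task from $\mathcal T^B$.
- Two consecutively serviced edges must not carry the same task from $\mathcal T^B$. All routes below obey this rule.

At the root node, $\mathcal T^B=\emptyset$ and every required edge carries one task of its own. We write *poly* for a polynomial in $C$, $k$, and the encoding length of the instance.

### 2.2. Relaxations of Prescribed Strength

A sequence of tasks from $\mathcal T^E$ is *$k$-loop-free* if equal tasks are at least $k$ positions apart. Let $\mathcal L_k$ be the set of these sequences, and let $\mathcal L_\infty$ be the set of sequences without repetition. For $2\le k\le n\le\infty$, a *$[k,n]$-relaxation* is any set $\mathcal R$ with

$$\mathcal L_n\subseteq\mathcal R\subseteq\mathcal L_k .$$

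Let $z(\mathcal R)$ be the root value of (1) over the routes whose task sequence lies in $\mathcal R$, and put $z_k=z(\mathcal L_k)$. Every $[k,n]$-relaxation gives a valid lower bound with $z_k\le z(\mathcal R)\le z_n$.

The choice $\mathcal R=\mathcal L_k$ is $(k,2)$-loop elimination. Our question concerns the cheapest $[k,\infty]$-relaxation.

## 3. Window Relaxations

### 3.1. Definition

Fix integers $1\le b<n$. For $j=0,1,2,\dots$, the positions $jb+1,\dots,jb+b$ form a *block*, and the positions $jb+1,\dots,jb+n$ form a *window*. The *window relaxation* $\mathcal W(n,b)$ with *stride* $b$ consists of all sequences in which no window contains a task twice.

Two positions in one window are less than $n$ apart. Two positions at most $n-b$ apart lie in the window that starts with the block of the earlier one. Hence

$$\mathcal L_n\subseteq\mathcal W(n,b)\subseteq\mathcal L_{n-b+1}.\tag{2}$$

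Stride 1 gives ordinary loop elimination. The rule for $\mathcal T^B$ is unchanged, so branching on followers and non-followers remains applicable.

**Example 1.** *The set $\mathcal W(4,2)$ is a $[3,4]$-relaxation. It excludes the 3-loop-free sequence $(1,2,3,1)$. It contains $(1,2,3,4,2)$, which is not 4-loop-free.*

With a large stride, all tasks of a block become available again at the same moment. Their order therefore has no effect on the feasible extensions.

### 3.2. Dominance and Labeling

A path from $d$ is *feasible* if it respects the capacity and the rule for $\mathcal T^B$, and if its task sequence lies in $\mathcal W(n,b)$. Its *phase* $r\in\{0,\dots,b-1\}$ is the length of that sequence modulo $b$. For phase $r$, define

$$m=\Big\lfloor\frac{n-r}{b}\Big\rfloor,\qquad y_i=n-r-ib\quad(0\le i\le m),\qquad D_r=\frac{n!}{r!\;b!^{\,m}\;y_m!}.$$

Put $A(n,b)=\sum_{r=0}^{b-1}D_r$.

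We attach a vector to each feasible path $P$ of phase $r$. Prefix its task sequence with $b\lceil n/b\rceil$ fixed, distinct dummy tasks. Let $U_0$ be the last $r$ tasks. For $i=1,\dots,m$, let $U_i$ be the $b$ tasks that precede $U_{i-1}$.

Identify all tasks, all dummies, and two extra symbols $\triangleleft,\triangleright$ with distinct elements of a prime field. Form the matrix with one column $(1,t,\dots,t^{|U_i|+y_i-1})^\top$ for each $t\in U_i$. Let $\varphi_i(P)$ list its minors of order $|U_i|$, with $\varphi_0(P)=(1)$ if $r=0$. Let $\beta(P)$ be the $\mathcal T^B$-task of the last serviced edge, or $\triangleleft$ if there is none. Define

$$\Phi(P)=(\beta(P),1)\otimes\varphi_0(P)\otimes\dots\otimes\varphi_m(P).$$

This vector has $2\binom nr\prod_{i=1}^m\binom{y_{i-1}}{b}=2D_r$ entries.

**Lemma 1.** *Let $P,P_1,\dots,P_s$ be feasible paths with the same end node, load, and phase. Suppose that $\Phi(P)$ lies in the span of $\Phi(P_1),\dots,\Phi(P_s)$. Whenever $(P,Q)$ is feasible, $(P_j,Q)$ is feasible for some $j$.*

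Algorithm 1 inserts this rule into the load-by-load labeling scheme used by Bode and Irnich.

**Algorithm 1:** Pricing over $\mathcal W(n,b)$

```
Insert the trivial path at d into heap H[0]
for q = 0, 1, ..., C do
    while H[q] is not empty do
        Remove a path P of least reduced cost from H[q]
        if Φ(P) is not spanned by the vectors of the kept paths
           with the same end node, load, and phase then
            Keep P
            Insert each feasible one-edge extension P' into H[load of P']
For each load, return a cheapest kept path ending at d, if there is one
```

**Theorem 1.** *Let $A=A(n,b)$. Algorithm 1 solves the pricing problem of Section 2.1 over $\mathcal W(n,b)$. It keeps at most $2A$ labels per node and load and uses $\mathcal O(n^4A^3\cdot C|E|\log|E|)$ arithmetic operations. The value $z(\mathcal W(n,b))$ can be computed in time $A^{\mathcal O(1)}\cdot$poly.*

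### 3.3. Choice of the Stride

**Example 2.** *Take $b=k-1$ and $n=2b$, so that any two consecutive blocks are jointly elementary. This is a $[k,\infty]$-relaxation, and*

$$A(2b,b)=\binom{2b}{b}\sum_{r=0}^{b-1}\binom br<8^{k-1}.$$

A somewhat shorter stride improves the base. Much shorter strides stay close to $\mathcal L_k$ and still avoid factorial growth. Put $\gamma(\varepsilon)=(1+1/\varepsilon)^{1+\varepsilon}$.

**Theorem 2.**

*(a) For $u=\lceil (k-1)/22\rceil$, the set $\mathcal W(39u,17u)$ is a $[k,\infty]$-relaxation with $A=\mathcal O(6.74^k)$.*

*(b) For fixed $\varepsilon>0$ and $n=\lceil(1+\varepsilon)k\rceil$, the set $\mathcal W(n,n-k+1)$ is a $[k,n]$-relaxation with $A=\mathcal O\big((2.09^{\varepsilon}\gamma(\varepsilon))^k\big)$.*

## 4. Limits for Arbitrary Relaxations

### 4.1. Number of Labels

Bode and Irnich measure the worst-case number of labels by the length of properly decreasing chains of intersections of self-hole sets. This measure applies to any $\mathcal R$ over an unlimited supply of tasks.

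Let $\alpha(\mathcal R)$ be the supremum of all $s$ for which there are sequences $u_1,\dots,u_s$ of equal length and sequences $v_1,\dots,v_s$ with

$$u_jv_j\in\mathcal R\ \text{ for all } j,\qquad u_iv_j\notin\mathcal R\ \text{ for all } i<j.\tag{3}$$

If paths with task sequences $u_1,\dots,u_s$ reach one state with increasing costs, the dominance principle allows none of them to be discarded in favor of the others. By the proof of Lemma 1, $\alpha(\mathcal W(n,b))\le\max_rD_r\le A(n,b)$.

**Theorem 3.**

*(a) Every $[k,\infty]$-relaxation satisfies $\alpha(\mathcal R)\ge 4^{k-o(k)}$.*

*(b) For fixed $\varepsilon>0$, every $[k,\lceil(1+\varepsilon)k\rceil]$-relaxation satisfies $\alpha(\mathcal R)\ge\gamma(\varepsilon)^{k-o(k)}$.*

No structure is assumed for $\mathcal R$. The bases in Theorems 2(b) and 3(b) differ by the factor $2.09^\varepsilon$, which tends to 1 as $\varepsilon\to0$. Since $\mathcal L_k$ satisfies the hypothesis of (b) for every $\varepsilon$, its label number is superexponential.

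### 4.2. Computation Time

The next theorem covers algorithms of any kind. ETH asserts that, for some $s_0>0$, 3-SAT with $\nu$ variables cannot be solved in time $\mathcal O(2^{s_0\nu})$.

**Theorem 4.** *Assume ETH. Consider the problem of computing, for a CARP instance and a given $k$, some number in $[z_k,z_n]$.*

*(a) For $n=k$, it cannot be solved in time $2^{o(k\log k)}\cdot$poly.*

*(b) There is a constant $\delta>0$ such that, for every fixed $0<\varepsilon\le1/4$ and $n=\lceil(1+\varepsilon)k\rceil$, it cannot be solved in time $(1/\varepsilon)^{\delta k}\cdot$poly.*

*(c) For $n=\infty$, it cannot be solved in time $2^{o(k)}\cdot$poly.*

*The same bounds hold for root-node pricing over any family of $[k,n]$-relaxations.*

The reduction of Fluschnik *et al.* (2024) places each task at many vertices. In the CARP, a task is a single edge, and a route may leave it regardless of how it arrived. Our construction overcomes this obstacle, tolerates the gap between $k$ and $n$, and transfers the hardness from pricing to the master program.

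### 4.3. Hierarchy of Relaxations

Table 1 combines Theorems 1–4. Going down the table, stronger relaxations are permitted and the best achievable effort decreases.

**Table 1:** Cheapest $[k,n]$-relaxations. Factors $2^{o(k)}$ and *poly* are omitted. The time lower bounds assume ETH.

| $n$ | Labels | Time |
|---|---|---|
| $k$ | superexponential | $2^{\Theta(k\log k)}$ |
| $\lceil(1+\varepsilon)k\rceil$, fixed $\varepsilon\le 1/4$ | from $\gamma(\varepsilon)^k$ to $(2.09^\varepsilon\gamma(\varepsilon))^k$ | $(1/\varepsilon)^{\Theta(k)}$ |
| $\infty$ | from $4^k$ to $6.74^k$ | $2^{\Theta(k)}$ |

## 5. Conclusion

The factorial cost of $k$-loop elimination comes from keeping *every* route whose loops are long enough, which column generation never requires. Window relaxations drop some of these routes and reach at least the same bound with single-exponential effort.

The results are asymptotic. We report no experiments and claim no speed-up for the values $k\le4$ tested by Bode and Irnich. The optimal base for $[k,\infty]$-relaxations lies between 4 and 6.74, and its exact value remains open.

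## Appendix

## A. Proofs

### A.1. Window Relaxations

**Proof of Lemma 1.** Let $(P,Q)$ be feasible. Append $n$ further distinct dummies to the task sequence of $Q$, and call the result $v_1,v_2,\dots$. Neither kind of padding affects membership in $\mathcal W(n,b)$. Let $\beta'(Q)$ be the $\mathcal T^B$-task of the first serviced edge of $Q$, or $\triangleright$ if there is none.

Let $P'$ be any feasible path with the same end node, load, and phase as $P$. Two positions share a window exactly when the later one lies in the window that starts with the block of the earlier one. The constraints inside $Q$ therefore depend only on the phase, so they hold for $(P',Q)$. The constraints inside $P'$ hold as well.

It follows that $(P',Q)$ is feasible exactly when $\beta(P')\ne\beta'(Q)$ and

$$U_i(P')\cap\{v_1,\dots,v_{y_i}\}=\emptyset\qquad(i=0,\dots,m).$$

Each $U_i(P')$ is free of repetitions. So is $v_1,\dots,v_{y_0}$, because it lies in one window of $(P,Q)$. The $i$th condition thus says that the Vandermonde determinant of $(U_i(P'),v_1,\dots,v_{y_i})$ is non-zero.

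Laplace expansion along the columns of $U_i(P')$ writes this determinant as $\langle\varphi_i(P'),\psi_i\rangle$. The vector $\psi_i$ of signed complementary minors depends only on $Q$ and the phase. With $\Psi=(1,-\beta'(Q))\otimes\psi_0\otimes\dots\otimes\psi_m$, we obtain

$$(P',Q)\text{ is feasible}\iff\langle\Phi(P'),\Psi\rangle\ne0 .$$

The product is non-zero for $P'=P$. By linearity, it is non-zero for some $P_j$. ∎

Dropping the first tensor factor gives the same statement for task sequences. Sequences $u_1,\dots,u_s$ as in (3) then have linearly independent vectors. This proves $\alpha(\mathcal W(n,b))\le\max_r D_r$.

**Proof of Theorem 1.** The kept vectors for one node, load, and phase are independent. Hence at most $2A$ labels are kept per node and load, and the algorithm terminates. Service increases the load, and deadheading does not decrease the reduced cost. Paths of equal load therefore leave their heap in order of non-decreasing cost.

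Let $(e_1,\dots,e_\ell)$ be a feasible route. We claim that for each $i$ there is a kept path $P_i$ with these properties:

- It has the same end node and load as $(e_1,\dots,e_i)$, and no larger reduced cost.
- The route $(P_i,e_{i+1},\dots,e_\ell)$ is feasible.

The trivial path serves for $i=0$. Given $P_{i-1}$, the path $(P_{i-1},e_i)$ enters a heap. If it is kept, take it as $P_i$. Otherwise its vector is spanned by those of kept paths of no larger cost, and Lemma 1 supplies $P_i$. The case $i=\ell$ proves correctness.

In total, $\mathcal O(AC|E|)$ paths are generated, and each heap receives $\mathcal O(A|E|)$ of them. A label stores its last $n$ tasks, so an extension is checked in $\mathcal O(n^2)$ steps. Computing $\Phi$ takes $\mathcal O(n^4A)$ operations. The span test against a basis in echelon form takes $\mathcal O(A^2)$. This gives the stated bound.

Finally, $A\ge\binom nb\ge n$, and Algorithm 1 is a separation oracle for the dual of (1). Only routes without deadheading cycles between services are needed, and only such routes are returned. Their inequalities have polynomial encoding length. The polynomial equivalence of separation and optimization (Grötschel *et al.*, 1988) yields the last claim. ∎

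**Proof of Theorem 2.** The inclusions follow from (2). We use the inequality $n!/\prod n_i!\le n^n/\prod n_i^{n_i}$ for $\sum n_i=n$, with $0^0=1$.

(a) For $r\le5u$, we have $m=2$ and $y_m=5u-r$. For $5u<r<17u$, we have $m=1$ and $y_m=22u-r$. Summing over $r$ gives

$$A\le\frac{2^{5u}(39u)!}{(17u)!^2\,(5u)!}+\frac{2^{22u}(39u)!}{(17u)!\,(22u)!}\le\Big(\frac{2^5\,39^{39}}{17^{34}\,5^5}\Big)^u+\Big(\frac{2^{22}\,39^{39}}{17^{17}\,22^{22}}\Big)^u .$$

Both bases have natural logarithm below $41.97$, and $22\ln6.74>41.97$. Since $22u\le k+20$, the claim follows.

(b) Here $b=n-k+1>\varepsilon k$, so $n/b\le1+1/\varepsilon$. Also $b^x/x^x\le\exp(b/\mathrm e)$ for all $x\ge0$. Therefore

$$D_r\le\Big(\frac nb\Big)^n\frac{b^r}{r^r}\cdot\frac{b^{y_m}}{y_m^{\,y_m}}\le(1+1/\varepsilon)^n\exp(2b/\mathrm e).$$

We have $\exp(2/\mathrm e)<2.088$ and $b\le\varepsilon k+2$. Summing over the $b$ phases proves the claim. ∎

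### A.2. Number of Labels

The construction interleaves the standard extremal systems of set pairs (Bollobás, 1965) and of ordered partitions (cf. Hegedüs and Frankl, 2023).

**Proof of Theorem 3.** Put $w=\lfloor\sqrt k\rfloor$ and $J=\lfloor k/w\rfloor$. Each sequence $u$ or $v$ will consist of $J-1$ segments of length $w$, numbered from the left. In $uv$, the distance between a position in segment $f$ of $u$ and a position in segment $f'$ of $v$ lies in

$$\big[(J-2+f'-f)w+1,\ (J+f'-f)w-1\big].\tag{4}$$

For (b), put $n=\lceil(1+\varepsilon)k\rceil$ and $s=\lceil n/w\rceil+2-J$. For (a), put $s=J-1$. Split $\{1,\dots,J-1\}$ into its $s$ residue classes modulo $s$, some of which may be empty.

For a class $f_1<\dots<f_{M-1}$, reserve $Mw$ tasks of its own. Choose an ordered partition $(X_1,\dots,X_M)$ of these tasks into sets of size $w$. For $i<M$, write $X_{i+1}$ into segment $f_i$ of $u$, and write $X_i$ into segment $f_i$ of $v$. Each choice of partitions for all classes defines one pair $(u,v)$.

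*Matching pairs are admitted.* A task repeated in $uv$ lies in some segment $f$ of $u$ and in segment $f+s$ of $v$. In case (b), its distance is at least $n$ by (4). In case (a), no task is repeated. Thus $uv\in\mathcal R$.

*Other pairs are excluded.* Let $(u,v)$ and $(u',v')$ come from different choices. In some class, the partitions $(X_i)$ and $(X'_i)$ differ. All parts have equal size, so some task lies in $X_i\cap X'_{i'}$ with $i'<i$. It occurs in segment $f_{i-1}$ of $u$ and in segment $f_{i'}\le f_{i-1}$ of $v'$. By (4), its distance is at most $Jw-1<k$. Thus $uv'\notin\mathcal R$.

*Counting.* A class offers $(Mw)!/w!^M\ge M^{Mw}/(\mathrm ew)^M$ choices. The $s$ values of $M$ sum to $S=J-1+s$. Convexity of $M\ln M$ gives

$$\ln\alpha(\mathcal R)\ge Sw\ln(S/s)-S\ln(\mathrm ew).$$

The last term is $\mathcal O(\sqrt k\log k)$. In (a), $S/s=2$ and $Sw=2k-\mathcal O(\sqrt k)$. In (b), $Sw=(1+\varepsilon)k+\mathcal O(\sqrt k)$ and $sw=\varepsilon k+\mathcal O(\sqrt k)$. Both bounds follow. ∎

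### A.3. Computation Time

Call a vertex-colored digraph *admissible* if each color occurs on at most two vertices and the ends of every arc have different colors. A walk is *$t$-spaced* if equal colors are at least $t$ positions apart. Vertices of a walk are counted with multiplicity.

**Lemma 2.** *From an admissible digraph $\Gamma$ and $N\ge2$, one can construct a CARP instance, dual prices, and a number $Z$, in time polynomial in $N$ and the size of $\Gamma$. The instance has $C=2N+1$, and the following holds for all $2\le t\le\infty$ and $k=2t-1$.*

- *If $\Gamma$ has a $t$-spaced walk with $N$ vertices, then some $k$-loop-free route has negative reduced cost, and $z_k<Z$.*
- *Otherwise no such route exists, and $z_k=Z$.*

*Proof.* Let $\Gamma$ have $\kappa$ colors, and put $L=N+14$. All service costs are zero. The costs listed below are deadheading costs. For each color, create a gadget consisting of:

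- two *light* required edges $x_1=\{x_1^-,x_1^+\}$ and $x_2=\{x_2^-,x_2^+\}$, each of demand 1 and cost 40;
- two *inner links* $\{x_1^+,x_2^-\}$ and $\{x_2^+,x_1^-\}$ of cost 20;
- a *heavy* required edge $\{a,a'\}$ of demand $C-2$ and cost 0;
- an edge $\{x_2^+,a\}$ of cost 32;
- edges of cost $L$ from $d$ to $a$ and to the four nodes $x_i^\pm$.

The *passage* of the first vertex of this color services $x_1$ and then $x_2$, running from $x_1^-$ to $x_2^+$ through an inner link. The passage of the second vertex, if there is one, services $x_2$ and then $x_1$, running from $x_2^-$ to $x_1^+$.

For each arc $(v,v')$ of $\Gamma$, join the end of the passage of $v$ to the start of the passage of $v'$ by an *outer link* of cost 30. Finally, attach to $d$ a pendant required edge $e_0$ of demand 1 and cost 0. Each gadget has demand $C$, so $K=\kappa+1$.

Give dual price 26 to the light edges and $2L$ to the heavy edges. Give price 0 to $e_0$ and to the fleet constraint. Put $Z=\kappa(2L+52)$. The value of a feasible solution of (1) equals $Z$ plus its weighted sum of reduced costs.

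Three kinds of elementary routes have reduced cost zero:

- the route that services only $e_0$;
- the *full route* of a gadget, which services $x_1$, $x_2$, and the heavy edge in this order;
- the *bare route* of a gadget, which services only the heavy edge.

The first two kinds form a solution of value $Z$.

Suppose that a walk has equal colors at positions $i<j$. In the sequence of its passages, the least distance between their equal tasks is $2(j-i)$ or $2(j-i)-1$. Hence the walk is $t$-spaced exactly when this sequence is $k$-loop-free.

*Suppose that the walk exists.* Let $P^*$ service $e_0$ and then follow its $N$ passages. This route is $k$-loop-free and has load $C$. Its reduced cost is

$$2L+20N+30(N-1)-52N=-2.$$

Give $P^*$ weight $1/N$, and give the route of $e_0$ weight $1-1/N$. If $P^*$ passes a gadget $j$ times, give the bare route of that gadget weight $j/N$ and its full route weight $1-j/N$. These weights are feasible for (1), with value $Z-2/N$.

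*Conversely, suppose that a $k$-loop-free route has negative reduced cost.* Split it at its visits to $d$. Some piece is negative, and this piece is also $k$-loop-free. It does not use $e_0$, so its first and last edges cost $2L$ together. Call the deadheading between two consecutive services a *gap*. A gap between two light services costs at least 20. A gap between a light and a heavy service costs at least 32.

By capacity, a piece with a heavy service has only one such service and at most two light services. With 0, 1, or 2 light services, its gaps cost at least 0, 32, or 52 in total. Its reduced cost is therefore non-negative.

The negative piece thus consists of $\ell\le2N+1$ light services. Each gap is a single inner link, a single outer link, or *long*, meaning that it costs at least 40. Let $\iota$ and $\omega$ count the inner and the long gaps. Two inner gaps cannot be consecutive, because $k\ge3$. Hence $2\iota\le\ell$, and the reduced cost is at least

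$$2L+30(\ell-1)-10\iota+10\omega-26\ell=(2N-2-\ell)+5(\ell-2\iota)+10\omega .$$

The first bracket is at least $-3$. Negativity therefore forces $\omega=0$, $\ell=2\iota$, and $\ell=2N$. The gaps alternate between inner and outer links, beginning with an inner link.

Reverse the piece if necessary, so that its first service runs from a minus node to a plus node. Every link joins a plus node to a minus node, so all services run in this direction. The piece then consists of $N$ passages joined along arcs of $\Gamma$, and it yields a $t$-spaced walk.

If no such walk exists, all reduced costs are non-negative and $z_k=Z$. ∎

The next construction uses two earlier ideas. Hardness is encoded in permutations, as in Lokshtanov *et al.* (2018). Spacing constraints preserve a permutation from stage to stage, as in Fluschnik *et al.* (2024). The encoding by differences is an easy case of a theorem of Hall (1952).

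**Lemma 3.** *Let a 3-SAT formula with $\nu$ variables and an integer $w\ge1$ be given. Put $M=2^w$ and $h=2\lceil2\nu/(wM)\rceil$. In time polynomial in $M$ and the formula size, one can construct an admissible $\Gamma$ and a polynomially bounded $N\ge 2$ with these properties:*

- *If the formula is satisfiable, $\Gamma$ has a $(5h(M+1)-1)$-spaced walk with $N$ vertices.*
- *If $\Gamma$ has a $(5hM+2)$-spaced walk with $N$ vertices, the formula is satisfiable.*

*Proof.* We may assume that no clause is empty and that some clause is not a tautology.

*Encoding.* Consider permutations $\sigma_1,\dots,\sigma_h$ of $\mathbb Z_M$. For $1\le c\le h/2$ and $0\le i<M/2$, read $\sigma_{2c-1}(i)-\sigma_{2c}(i)$ as a string of $w$ bits. This gives at least $\nu$ bits, and we assign one to each variable.

Every assignment can be realized. Choose the two values for $i=0,1,\dots$ in turn, with the prescribed difference. At step $i$, at most $2i<M$ of the $M$ possibilities are blocked. Afterwards, complete the maps to permutations.

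Call $(c,i,j)$ a *cell*, and call it *used* if $\sigma_c(i)=j$. A clause depends on between two and six values $\sigma_c(i)$. For each choice of these values that falsifies the clause, form the corresponding set of cells. This yields polynomially many sets $F_1,\dots,F_g$, with $g\ge1$. The formula is satisfiable exactly when some permutations leave a cell of every $F_p$ unused.

*The digraph.* For each $c\in\{1,\dots,h\}$, introduce $M$ *row items* and $M$ *column items*. For each $p=1,\dots,g$, build a *zone* as follows.

Each item $z$ has two vertices $z'_p$ and $z''_p$, with colors $(p-1,z)$ and $(p,z)$, and an arc $(z'_p,z''_p)$.

Each cell $(c,i,j)$ has one or two *connectors*. A connector is a vertex with one incoming arc, from the second vertex of row $i$ of $c$, and one outgoing arc, to the first vertex of column $j$ of $c$. A cell outside $F_p$ has one connector, with a private color. For $F_p=\{f_1,\dots,f_s\}$, introduce new colors $\chi_1,\dots,\chi_{s-1}$. Cell $f_l$ has a connector of color $\chi_{l-1}$ if $l>1$, and one of color $\chi_l$ if $l<s$.

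Add arcs from all second column vertices of $c$ to all first row vertices of $c+1$, reading $h+1$ as 1. The zone now has $5h$ cyclically ordered layers. For each $c$, these are two row layers, a connector layer, and two column layers. Every row or column layer has $M$ vertices. A *round* is a pass from the first layer to the last.

All vertices of the last layer have an arc to the start of a path of $5h$ vertices with private colors. For $p<g$, the end of this path has arcs to the whole first layer of zone $p+1$. The resulting digraph is admissible. Put $N=5h(M+1)g$.

Suppose that a walk makes $M$ rounds in every zone and meets item $z$ in round $\tau_p(z)$ of zone $p$. The distance from $z''_p$ to $z'_{p+1}$ is then

$$5h(M+1)-1+5h\big(\tau_{p+1}(z)-\tau_p(z)\big).\tag{5}$$

*From permutations to a walk.* Make $M$ rounds in every zone. In the round indexed by $i\in\{0,\dots,M-1\}$, visit row $i$ and column $\sigma_c(i)$ of each $c$. In zone $p$, let $f_{l_0}$ be an unused cell of $F_p$. For a used cell $f_l$, take color $\chi_l$ if $l<l_0$ and color $\chi_{l-1}$ if $l>l_0$. No connector color repeats. By (5), all repeated colors are exactly $5h(M+1)-1$ apart.

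*From a walk to permutations.* Take a $(5hM+2)$-spaced walk with $N$ vertices. It cannot return to a zone that it has left.

Any $5hM+2$ consecutive vertices within a zone meet two consecutive layers $M+1$ times each. One of these is a row or column layer, so a vertex would repeat too early. In particular, the walk is not confined to one zone.

Its part in a zone therefore starts in the first layer or ends in the last layer. With $5hM+1$ vertices, it would meet that layer $M+1$ times. Hence each zone contributes at most $5hM$ vertices. To reach $N$ vertices, the walk must use all private paths and make exactly $M$ rounds in each zone.

The colors met within a zone are distinct, so every item occurs there exactly once. By (5), $\tau_{p+1}(z)\ge\tau_p(z)$ for every item $z$. The sum $\sum_z\tau_p(z)$ is the same in all zones, so equality holds throughout. Pairing the row and the column of each $c$ in each round thus defines the same permutations in every zone.

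If all $s$ cells of $F_p$ were used, zone $p$ would contain $s$ visited connectors with only $s-1$ colors. This is impossible, so the formula is satisfiable. ∎

**Proof of Theorem 4.** Apply Lemma 3 and then Lemma 2. Put

$$k=10hM+3,\qquad n^*=10h(M+1)-3 .$$

If the formula is unsatisfiable, then $z_k=Z$ and no $k$-loop-free route has negative reduced cost. If it is satisfiable, then $z_{n^*}<Z$ and some $n^*$-loop-free route has negative reduced cost.

For $k\le n\le n^*$, satisfiability is therefore decided by any number in $[z_k,z_n]$. It is also decided by pricing over any $[k,n]$-relaxation. The definition of $h$ and $h\ge2$ give

$$k\le\frac{40\nu}{w}+20M+3,\qquad n^*-k=10h-6\ge\frac{k}{2M}.$$

(a) Choose $w=\lceil\frac12\log_2\nu\rceil$. The instance has polynomial size and capacity, and $k=\mathcal O(\nu/\log\nu)$. Time $2^{o(k\log k)}\cdot$*poly* would solve 3-SAT in time $2^{o(\nu)}$.

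(b) Choose the power of two $M$ with $1/(4\varepsilon)<M\le1/(2\varepsilon)$. Then $w\ge1$, $\lceil(1+\varepsilon)k\rceil\le n^*$, and $1/\varepsilon<2^{w+2}\le2^{3w}$. Hence $(1/\varepsilon)^{\delta k}=\mathcal O(2^{120\delta\nu})$. Taking $\delta=s_0/121$ contradicts ETH.

(c) Under ETH, Hamiltonian paths in loopless digraphs with $N$ vertices cannot be detected in time $2^{o(N)}$ (Impagliazzo *et al.*, 2001). Give every vertex its own color, apply Lemma 2, and put $k=2N-1$. A Hamiltonian path is $\infty$-spaced, so it yields $z_\infty<Z$ and an elementary route of negative reduced cost. Without a Hamiltonian path, there is no $N$-spaced walk with $N$ vertices. Then $z_k=Z$, and no $k$-loop-free route has negative reduced cost. Time $2^{o(k)}\cdot$*poly* would thus contradict ETH. ∎
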